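# Sharp Excitation Requirements for Event-Triggered Gaussian Process Learning in Barrier-Constrained Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Safety filters that learn a control barrier condition with Gaussian processes (GPs) often rely on Bayesian error bounds with a logarithmic multiplier. These bounds are not justified in closed loop, where the training states and inputs depend on the unknown dynamics. We determine how much excitation makes the standard GP posterior reliable. For correctly specified Matérn priors of common smoothness $\nu>1$ on a compact subset of $\mathbb R^n$, we prove an error bound that holds under arbitrary feedback and triggering. Its multiplier is a logarithm plus the power $\theta=n/(2\nu+n)$ of a local condition number of the data. For one input, bounded feedback and $N$ evenly spread samples, we obtain two sharp thresholds in the interior of the domain. With a random-sign excitation of energy $E\le N$, the posterior mean is uniformly consistent under every feedback if and only if $E/N^\theta\to\infty$, and no other excitation succeeds with less energy. With this excitation, a logarithmic multiplier is valid under every feedback if and only if $E$ is at least of order $N/(\log N)^{1/\theta}$. Finally, a variance-based event trigger makes a logarithmic multiplier valid at every state around which the variance has reached the trigger threshold.

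**Index Terms**—Event-triggered learning, Gaussian processes, control barrier functions, closed-loop identification, persistence of excitation.

## I. Introduction

Control barrier functions (CBFs) turn a safety requirement into an inequality that is affine in the control input [1]. If the dynamics are unknown, the coefficients of this inequality can be learned with Gaussian processes (GPs). The inequality is then tightened by $\sqrt\beta$ posterior standard deviations, and safety rests on the multiplier $\beta$ being large enough.

In event-triggered learning, the data are gathered while the controller runs. The training states and inputs therefore depend on the functions being learned. Excitation is added to make such data informative. This article asks how much of it is needed before the posterior can be trusted.

*Related Work:* Event-triggered GP learning is used for feedback linearization in [2] and for barrier conditions with unknown input gain in [3]. Our starting point is the work of Lederer, Begzadić, Hirche, Cortés and Herbert [4]. They compute an excitation amplitude that reduces the posterior variance enough to keep the safety filter feasible. Variance is converted into error by Bayesian bounds with a logarithmic multiplier [5], [6].

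These bounds apply when the training locations are fixed or chosen from earlier recorded measurements. A continuous-time plant, however, responds to the true dynamics between events, and feedback passes this response on to the input. The GP likelihood ignores that dependence. Similar effects are classical in linear closed-loop identification [7] and are known as preferential sampling in spatial statistics [8].

Self-normalized bounds [9], [10] allow such dependence and are used for barrier-constrained learning in [11]. They apply to elements of the reproducing kernel Hilbert space (RKHS), by which sample paths can be approximated [12]. Their multiplier involves the information gain of the entire data set, which is of order $N^\theta$ for evenly spread data and Matérn kernels, however strong the excitation. The need for such inflation under worst-case adaptive designs is studied in [13], [14]. Tighter uniform bounds are available for independent training locations [15], or after splitting the model into local GPs [16].

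For finitely many parameters, the excitation question was settled by Lai and Wei [17]. Under arbitrary feedback, the squared least-squares error is $O(\log\lambda_{\max}/\lambda_{\min})$ in terms of the extreme eigenvalues of the information matrix, and the resulting consistency condition is sharp. We know of no published counterpart for the uniform error of a GP posterior, which is the error that matters for a safety filter.

*Contribution:* We provide such a counterpart for Matérn priors of common smoothness $\nu>1$.

- We bound the error of the unmodified posterior under arbitrary feedback and triggering. A local condition number, computable from the data, takes the place of the global information gain.
- For one input, bounded feedback and evenly spread samples, we identify the excitation energy needed for interior consistency and for a logarithmic multiplier. The lower bound on the error covers every excitation signal.
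- We show that a variance trigger keeps the condition number logarithmic. A logarithmic multiplier is therefore valid wherever learning has finished in a small neighborhood.

The main tool is a localization estimate for the posterior. Related estimates are known for interpolation at quasi-uniform points [18]. Ours needs no upper bound on the data density, and it is proved by a finite-difference version of the conjugation argument of Combes and Thomas [19].

*Outline:* Section II states the problem. Section III presents the error bound, the excitation thresholds and the event trigger. Section IV examines a cruise control example, and Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation and Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $B(x,R)$ is the closed ball of radius $R$ around $x$. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the domain, the number of inputs, the kernels and the noise variance. We write $a\asymp b$ if $b/C\le a\le Cb$.

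### B. Problem Setting

Along a control-affine system with input $u\in\mathbb R^m$, a barrier function $\psi$ obeys
$$
\dot\psi=-\alpha(\psi)+c_0(x)+\sum_{j=1}^m c_j(x)u_j. \tag{1}
$$
Here $\alpha$ is a known, locally Lipschitz, extended class $\mathcal K$ function, and $c=(c_0,\dots,c_m)$ is unknown. The vector $x$ lies in a compact set $\mathcal X\subset\mathbb R^n$ and collects the state coordinates on which $c$ depends. It may be the whole state.

**Assumption 1.** The functions $c_0,\dots,c_m$ are independent centered GPs on $\mathbb R^n$. Their kernels $k_j$ are Matérn kernels with a common smoothness $\nu>1$, arbitrary length scales, and $0<k_j(x,x)\le1$.

The bound on the variances is a normalization. For $\nu>2$, these priors belong to the class admitted in [4].

**Assumption 2.** The $i$th event yields $x_i\in\mathcal X$, $u_i\in\mathbb R^m$ and
$$
y_i=c_0(x_i)+\sum_{j=1}^m c_j(x_i)u_{i,j}+\omega_i .
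$$
There is a filtration $(\mathcal F_i)$ such that $c$ is $\mathcal F_0$-measurable and $(x_i,u_i)$ is $\mathcal F_{i-1}$-measurable. The noise $\omega_i\sim\mathcal N(0,\sigma_{\rm on}^2)$, $\sigma_{\rm on}>0$, is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.

Thus the plant, the controller and the trigger may depend on $c$ and on past noise in any way. Let $\mu_j$ and $\sigma_j$ be the mean and standard deviation that GP regression assigns to $c_j$ after $N$ events.

**Definition 1.** A multiplier $\beta$ is *valid at $x$* if
$$
|\mu_j(x)-c_j(x)|\le\sqrt\beta\,\sigma_j(x),\qquad j=0,\dots,m. \tag{2}
$$

Suppose that a safety filter enforces
$$
\mu_0(x)-\sqrt\beta\,\sigma_0(x)+\sum_{j=1}^m\big(\mu_j(x)u_j-\sqrt\beta\,\sigma_j(x)|u_j|\big)\ge0 \tag{3}
$$
at almost all times. If $\beta$ is valid at the current state, then $\dot\psi\ge-\alpha(\psi)$, so $\{\psi\ge0\}$ is forward invariant. We consider the problem of finding valid multipliers under Assumptions 1 and 2, and the least excitation that keeps them small.

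## III. Reliable Learning under Feedback

Section III-A recalls the regression model, and Section III-B gives the general error bound. Sections III-C and III-D apply it to additive excitation and to variance-based triggering.

### A. Gaussian Process Models of Control-Affine Systems

Set $u_{i,0}=1$. Define the matrix $K$ and the vectors $\mathbf k_j(x)$ by
$$
K_{il}=\sum_{j=0}^m u_{i,j}k_j(x_i,x_l)u_{l,j},\qquad [\mathbf k_j(x)]_i=u_{i,j}k_j(x_i,x).
$$
The standard posterior, also used in [3], [4], is
$$
\begin{aligned}
\mu_j(x)&=\mathbf k_j(x)^T(K+\sigma_{\rm on}^2I)^{-1}y,\\
\sigma_j^2(x)&=k_j(x,x)-\mathbf k_j(x)^T(K+\sigma_{\rm on}^2I)^{-1}\mathbf k_j(x).
\end{aligned}
$$
We write $\sigma(x,u)$ for the corresponding standard deviation of $c_0(x)+\sum_jc_j(x)u_j$. Under Assumption 2, these formulas need not describe the conditional law of $c$.

### B. An Error Bound for Closed-Loop Data

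Define the exponents
$$
\theta=\frac{n}{2\nu+n},\qquad \gamma=\frac{\nu-1}{\nu(2\nu+n)} .
$$

**Definition 2.** The data *resolve $x$ at level* $\eta\in(0,1]$ if $\sigma_j\le\eta$ on $B(x,\eta^\gamma)$ for all $j$. The *local condition number* at this level is
$$
\kappa_N(\eta)=1+\eta^2\sup_{x'}\sum_{i\le N:\ \|x_i-x'\|\le\eta^{1/\nu}}\big(1+\|u_i\|^2\big).
$$

The length $\eta^{1/\nu}$ is the spatial resolution of a Matérn model of accuracy $\eta$. The sum measures the most information collected at this resolution, and $\eta^{-2}$ is the precision reached in the least informed input direction. Hence $\kappa_N$ plays the role of $\lambda_{\max}/\lambda_{\min}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $N$, $x\in\mathcal X$ and $\eta\in(0,1]$. If the first $N$ samples resolve $x$ at level $\eta$, then*
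$$
\beta=C\Big(\kappa_N(\eta)^\theta+\log\frac{2}{\eta\delta}\Big) \tag{4}
$$
*is valid at $x$.*

Every state is resolved at level $\eta=1$. The theorem therefore supplies a valid multiplier everywhere, and the filter (3) with this multiplier is safe for as long as it is feasible. For bounded inputs, $\eta=1$ gives the order $N^\theta$ expected from [9], [12].

The content of the theorem lies in small $\eta$. Once the neighborhood of $x$ is resolved, the influence of distant samples on $\mu_j(x)$ decays quickly. Feedback can then exploit only about $\kappa_N^\theta$ local degrees of freedom.

### C. Sharp Excitation Requirements

We now separate the input into a feedback term and an excitation.

**Assumption 3.** We have $m=1$ and $\mathcal X=[0,1]^n$, and $N$ is a power of $2^n$. Each of the $N$ congruent half-open subcubes of $\mathcal X$, called cells, receives exactly one training state. The training inputs are $u_i=p_i+v_i$, where the feedback satisfies $|p_i|\le1$ and the excitation satisfies $\sum_iv_i^2\le E$ with $1\le E\le N$.

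The order of the cells, the positions within them and the feedback remain arbitrary, and they may change with $N$. *Random-sign excitation* means $v_i=\sqrt{E/N}\,\epsilon_i$, where $\epsilon_i$ is a fair sign independent of $c$, the past, $x_i$ and $p_i$. Let $\mathcal X'=[\frac14,\frac34]^n$.

**Theorem 2.** *Under Assumptions 1–3, the following statements hold with probability tending to one as $N\to\infty$, uniformly in $E$ and in the closed loop.*

*(i) With random-sign excitation and any feedback, $\sigma_j^2\le CE^{\theta-1}$ on $\mathcal X$, and $\beta=C((N/E)^\theta+\log N)$ is valid on $\mathcal X'$. In particular,*
$$
\max_{j=0,1}\ \sup_{\mathcal X'}|\mu_j-c_j|^2\le C\,\frac{N^\theta+E^\theta\log N}{E}. \tag{5}
$$

*(ii) Let $E\le N/C$, and let the training states be the cell centers. There is a feedback, depending on $c$ only through the values of $c_0$ at these centers, such that for every excitation rule*
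$$
\sup_{\mathcal X'}|\mu_1-c_1|^2\ge\frac{N^\theta}{CE}. \tag{6}
$$
*For this feedback and random-sign excitation, every multiplier valid on $\mathcal X'$ is at least $(N/E)^\theta/C$.*

The feedback in (ii) can be realized causally. Let $x$ run twice along a fixed path through the centers. On the first lap, $u=0$ and no samples are taken. By (1), the resulting trajectory of $\psi$ determines $c_0$ on the path. The feedback on the second lap is then a function of past states.

For random-sign excitation, Theorem 2 yields two exact criteria on $\mathcal X'$:
$$
\begin{aligned}
\text{uniform consistency under every feedback}&\iff E/N^\theta\to\infty,\\
\text{some }\beta=O(\log N)\text{ is valid under every feedback}&\iff N/E=O\big((\log N)^{1/\theta}\big).
\end{aligned}
$$
The first is the Lai–Wei condition with $N^\theta$ in place of $\log\lambda_{\max}$. By (6), no design of the excitation can weaken it. The second shows that the excitation amplitude cannot be phased out at a polynomial rate if a logarithmic multiplier is to be kept.

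For $1\ll E\ll N^\theta$, the posterior variance tends to zero uniformly while the error in (6) diverges. A small variance alone is therefore no evidence of accuracy. In the other direction, the global multiplier $N^\theta$ proves consistency only for $E\gg N^{n/(2\nu)}$, which bounded inputs cannot achieve when $\nu\le n/2$.

Theorem 2 concerns the GP posterior. It does not limit other estimators, such as those that use the excitation as an instrumental variable.

### D. Event-Triggered Learning with a Logarithmic Multiplier

The condition number grows when samples accumulate in directions that are already well known. A variance trigger prevents this. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. As in [4], the excitation at an event is applied for an instant.

> **Algorithm 1: Variance-Triggered Learning**
>
> Choose a threshold $\eta\in(0,1]$ and a period $T>0$. At each time $t=T,2T,\dots$ with $\max_j\sigma_j(x(t))>\eta$:
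>
> 1. Apply the input $u\in\{0,e_1,\dots,e_m\}$ that maximizes $\sigma(x(t),u)$.
> 2. Measure $y$ and update the posterior.
>
> At all other times, apply any control law.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let all data be generated by Algorithm 1. For $\delta\in(0,1)$, put $\beta=C\log(2/(\eta\delta))$.*

*(i) At most $C\eta^{-2-n/\nu}\log(2/\eta)$ events occur, and $\kappa_N(\eta)\le C\log(2/\eta)$ for all $N$.*

*(ii) With probability at least $1-\delta$, at all times, $\beta$ is valid at every $x\in\mathcal X$ that is resolved at level $\eta$.*

*(iii) Alternatively, keep a separate GP for each dyadic cube of side $r\in(\frac12\eta^{1/\nu},\eta^{1/\nu}]$. Train it on the samples in that cube, and use it for triggering and prediction there. Then (i) still holds, and with probability at least $1-\delta$, $\beta$ is valid at all times on all of $\mathcal X$.*

Part (ii) justifies a logarithmic multiplier for the usual global posterior under a condition that can be checked online. After the last event, $\sigma_j\le\eta$ at every accumulation point of $x(T),x(2T),\dots$. Hence (ii) eventually covers every $x$ for which $B(x,\eta^\gamma)$ consists of such points.

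Part (iii) uses the partitioning idea of [16] and covers trajectories that fill no neighborhood. Neither part asserts that (3) is feasible.

## IV. Analytical Evaluation in Adaptive Cruise Control

The feedback in Theorem 2 is constructed to be unfavorable. We now show by direct calculation that a plain proportional controller produces the same effect.

Consider a simplified model of the headway margin,
$$
\dot\psi=-\psi+w+c_0(x)+c_1u,\qquad \dot x=1 .
$$
Here $x$ is the position on the road, and $w$ is a known term caused by the front vehicle. The road-dependent drift $c_0$ has a Matérn or squared exponential prior. The braking gain $c_1$ is an independent constant with prior $\mathcal N(0,1)$. Because the gain is constant and the domain grows with $N$, this model lies outside Section III and is treated separately.

During a logging phase, $w$ is constant, $z=\psi-w$, and the controller $u=-k_pz$ runs in steady state. At the times $1,\dots,N$, a probe $a\epsilon_i$ with independent fair signs is added for an instant, and a sample is taken.

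**Proposition 1.** *Fix $k_p,\bar c>0$. There are $a_0,C_0>0$ with the following property. For every fixed $a\in[0,a_0]$, and conditionally on any $c_1\in(0,\bar c]$,*
$$
\mu_1\le-\frac1{2k_p}\qquad\text{and}\qquad\sigma_1^2\le\frac{C_0}{N}
$$
*with probability tending to one as $N\to\infty$.*

The prior is correct, the loop is stable, and the excitation is persistent when $a>0$. Nevertheless, every multiplier $\beta=o(N)$ certifies the wrong sign of the gain. This agrees with Theorem 2: on a long road, the drift has a number of degrees of freedom of order $N$, and the energy $a^2N$ does not outgrow it.

Suppose that this model initializes the filter (3), with $w$ added to the left-hand side, and that $w$ then becomes sufficiently negative. The filter remains feasible but admits only $u<0$. Therefore $\dot\psi\le-\psi+w+c_0$, and $\psi$ becomes negative. A trigger that waits for the sign certificate to become marginal, as in [4], does not fire. Data logged under a safe controller thus cannot be treated as a fixed design.

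## V. Conclusions

For Matérn priors of common smoothness $\nu>1$, we have bounded the closed-loop error of the GP posterior by means of a local condition number. For one input, bounded feedback and evenly spread samples, the bound gives the exact order of the excitation energy needed for interior consistency and for a logarithmic multiplier. Variance-based triggering keeps the condition number logarithmic.

The constants in our bounds are not explicit and would have to be evaluated for an implementation. Unequal smoothness of drift and gain, squared exponential kernels, and the smallest possible radius in Definition 2 are left open.

## Appendix

### A. Preliminaries

Put $s=\nu+n/2$ and $d=\lfloor2s\rfloor$, so that $\theta=n/(2s)$ and $d>\max\{n,s\}$. The RKHS $\mathcal H$ of $c$ consists of functions $g=(g_0,\dots,g_m)$ on $\mathbb R^n$, with inner product
$$
\langle g,f\rangle_0=\sum_j\int M_j(\xi)\,\hat g_j(\xi)\overline{\hat f_j(\xi)}\,d\xi .
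$$
Here $M_j$ is proportional to the reciprocal spectral density of $k_j$. It satisfies
$$
M_j(\xi)\asymp(1+\|\xi\|)^{2s},\qquad |\partial^aM_j(\xi)|\le C_a(1+\|\xi\|)^{2s-|a|}. \tag{7}
$$
Write $g[i]=\sum_{j=0}^mu_{i,j}g_j(x_i)$, and define
$$
\langle g,f\rangle_N=\langle g,f\rangle_0+\sigma_{\rm on}^{-2}\sum_{i\le N}g[i]\overline{f[i]},\qquad
\|g\|_{N,r}^2=\|g\|_N^2+r^{-2s}\|g\|_{L^2}^2 .
$$
For every data set and every real $f\in\mathcal H$, the equivalence of GP and kernel ridge regression [20] gives
$$
\langle\mu,f\rangle_N=\sigma_{\rm on}^{-2}\sum_iy_if[i],\qquad
\sigma_j(x)=\sup_{\|g\|_N\le1}|g_j(x)|. \tag{8}
$$

An *$r$-cube* is a half-open dyadic cube $Q$ of side $r=2^{-l}\le1$. Its concentric triple is $Q^*$. We fix a smooth partition of unity $(\chi_Q)$ made of translates of one rescaled bump, with $\chi_Q$ supported in $Q^*$. Let $S_Q=\sum_{x_i\in Q}(1+\|u_i\|^2)$. Define $K_Q$ and $\|\cdot\|_Q$ like $K$ and $\|\cdot\|_N$, using only the samples in $Q$.

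We use the following standard facts. Their constants do not depend on $r$ or on the data.

**(F1)** If $|\partial^a\chi|\le Cr^{-|a|}$ for $|a|\le\lceil s\rceil$, then $\|\chi g\|_{N,r}\le C\|g\|_{N,r}$. Moreover, $\sum_Q\|\chi_Qg\|_{N,r}^2\le C\|g\|_{N,r}^2$. For the data term this is immediate. The remaining terms form a rescaled $H^s$ norm, for which it follows from the Leibniz rule and interpolation.

**(F2)** Away from the origin, the convolution kernel of the Fourier multiplier $M_j(D)$ is bounded by $C\|x\|^{-n-2s}$ [21, Ch. VI, §4].

**(F3)** For $g\in\mathcal H$, there are polynomial vectors $P_Q$ of degree at most $s$ with $\sum_Q\sup_Q\|g-P_Q\|^2\le Cr^{2\nu}\|g\|_0^2$, where the sum runs over all $r$-cubes. This is the Bramble–Hilbert lemma [22] combined with the Sobolev embedding.

**(F4)** Take a sufficiently smooth, compactly supported orthonormal wavelet basis in each component, with the scaling functions included in level $0$. Multiply the elements of level $\ell$ by $2^{-\ell s}$ and call them $\phi_\iota$. Then $\|\sum z_\iota\phi_\iota\|_0^2\asymp\sum z_\iota^2$ [23]. At level $\ell$, we have $\|\phi_\iota\|_\infty\le C2^{-\ell\nu}$, and the supports have diameter at most $C2^{-\ell}$ and bounded overlap. Expansions of continuous functions converge locally uniformly.

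**(F5)** If $|F(c+g)-F(c)|\le L\|g\|_0$ for all $g\in\mathcal H$, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/(2L^2)}$ [24].

**(F6)** For a fixed cube $Q$, with probability at least $1-\delta'$, all $N$ and $f\in\mathcal H$ satisfy
$$
\Big|\sigma_{\rm on}^{-2}\sum_{x_i\in Q}\omega_if[i]\Big|^2\le\Big(\log\det(I+\sigma_{\rm on}^{-2}K_Q)+2\log\frac1{\delta'}\Big)\|f\|_Q^2 .
$$
This is the self-normalized inequality in a Hilbert space [9, Ch. 3].

### B. Local Residual Bounds

For $r=2^{-l}$ and $\rho=2^{-J}\le r$, put
$$
b=(r/\rho)^n+J+\log(2/\delta).
$$
Call an $r$-cube *$\rho$-admissible* if $S_Q\le r^n\rho^{-2s}$.

**Lemma 1.** *There are random functions $c^\rho\in\mathcal H$ with $\|c-c^\rho\|\le C\rho^\nu$ on $\mathcal X$, and an event of probability at least $1-\delta$, with the following property. For all $N,r,\rho$ such that every $r$-cube is $\rho$-admissible:*

*(a) $\|c^\rho\|_0^2+\|\mu-c^\rho\|_N^2\le Cr^{-n}b$.*

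*(b) $|\langle\mu-c^\rho,f\rangle_N|\le C\sqrt b\,\|f\|_{N,r}$ whenever $f$ is supported in $Q^*$ for an $r$-cube $Q$.*

*(c) $\rho^\nu\le C\sqrt b\,\sigma_j(x)$ for all $j$ and $x$.*

*Proof. Step 1: the sample path.* By (F4), the coefficients $z_\iota$ of $c$ are centered Gaussian variables with variances at most $C$. Let $I$ be the set of indices whose support meets $\mathcal X$. Let $I_Q\subset I$ consist of those whose support also meets $Q$. For an index of level $\ell$, set
$$
z_\iota^\rho=\begin{cases}z_\iota,&\ell\le J,\\ \operatorname{sgn}(z_\iota)\big(|z_\iota|-2^{(\ell-J)\nu/2}\big)_+,&\ell>J,\end{cases}
\qquad c^\rho=\sum_{\iota\in I}z_\iota^\rho\phi_\iota .
$$
On $\mathcal X$, this gives $\|c-c^\rho\|\le C\sum_{\ell>J}2^{(\ell-J)\nu/2}2^{-\ell\nu}\le C\rho^\nu$.

The set $I_Q$ has at most $C(1+2^{(\ell-l)n})$ indices of level $\ell$. For $\ell>J$, we have $\mathbb E(z_\iota^\rho)^2\le C\exp(-2^{(\ell-J)\nu}/C)$. Hence $F=(\sum_{I_Q}(z_\iota^\rho)^2)^{1/2}$ satisfies $\mathbb EF^2\le C(l+(r/\rho)^n)$.

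Soft thresholding is 1-Lipschitz, so (F5) applies to $F$ with $L=C$. For each $J$, at most $C2^{Jn}$ cubes of side at least $\rho$ have $I_Q\ne\emptyset$. A union bound shows that, with probability at least $1-\delta/2$,
$$
\sum_{\iota\in I_Q}(z_\iota^\rho)^2\le Cb\qquad\text{for all }\rho\le r\text{ and all }r\text{-cubes }Q. \tag{9}
$$

*Step 2: the noise.* Let $Q$ be $\rho$-admissible. Expand $g\in\mathcal H$ in the $L^2$-normalized scaling functions of level $l$ and the wavelets $\phi_\iota$ of levels $\ell\ge l$. The squared coefficients sum to at most $C\|g\|_0^2$. Hence $K_Q\preceq C\sum_fv_fv_f^T$, where $f$ ranges over these basis functions and $v_f=(f[i])_{x_i\in Q}$. By Hadamard's inequality,
$$
\log\det(I+\sigma_{\rm on}^{-2}K_Q)\le\sum_f\log(1+C\|v_f\|^2).
$$

At most $C$ scaling functions contribute, each with $\|v_f\|^2\le Cr^{-n}S_Q\le C\rho^{-2s}$. At most $C2^{(\ell-l)n}$ wavelets of level $\ell$ contribute, and their values $\|v_f\|^2$ sum to at most $C4^{-\ell\nu}S_Q$. By concavity, this level adds at most
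$$
C2^{(\ell-l)n}\log\big(1+C4^{(J-\ell)s}\big).
$$
Since $2s>n$, summing over $\ell$ gives the deterministic bound
$$
\log\det(I+\sigma_{\rm on}^{-2}K_Q)\le C\big((r/\rho)^n+J\big). \tag{10}
$$

Apply (F6) with $\delta'=\delta r^{n+1}/C$ to all cubes of all sizes that meet $\mathcal X$. The failure probabilities sum to at most $\delta/2$. Admissibility also gives $\sum_{x_i\in Q}(c-c^\rho)[i]^2\le C(r/\rho)^n$. Thus, on the resulting event, every $\rho$-admissible cube satisfies
$$
\Big|\sum_{x_i\in Q}(y_i-c^\rho[i])f[i]\Big|\le C\sqrt b\,\|f\|_Q\qquad(f\in\mathcal H). \tag{11}
$$

*Step 3: proof of (a).* By (8), for real $f$,
$$
\langle\mu-c^\rho,f\rangle_N=-\langle c^\rho,f\rangle_0+\sigma_{\rm on}^{-2}\sum_i(y_i-c^\rho[i])f[i]. \tag{12}
$$
If all $r$-cubes are $\rho$-admissible, so are all unit cubes. At most $C$ unit cubes meet $\mathcal X$. Apply (9) and (11) to them, with $f=\mu-c^\rho$ in (12). This bounds the left-hand side of (a) by $C(\rho^{-n}+J+\log(2/\delta))\le Cr^{-n}b$.

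*Step 4: proof of (b).* The sum in (12) is covered by (11), applied to the $3^n$ cubes that form $Q^*$. For the first term, note that
$$
\|f\|_{L^1}\le Cr^{s+n/2}\|f\|_{0,r}. \tag{13}
$$
Write $c^\rho=c^\circ+\sum_{Q'}c^{Q'}$. Here $c^\circ$ contains the levels below $l$, and each remaining wavelet is assigned to one $r$-cube $Q'$ that its support meets.

By (9), $\|c^{Q'}\|_{0,r}\le C\sqrt b$. Moreover, $c^{Q'}$ is supported within distance $Cr$ of $Q'$, so it also satisfies (13). Use the Cauchy–Schwarz inequality for nearby cubes and (F2) for distant ones. This gives
$$
|\langle c^{Q'},f\rangle_0|\le C\sqrt b\,\big(1+\operatorname{dist}(Q,Q')/r\big)^{-n-2s}\|f\|_{0,r},
$$
which is summable over $Q'$.

For a wavelet of level $\ell$ located at $x_\iota$, we have
$$
\|M(D)\phi_\iota(x)\|\le C2^{\ell(s+n/2)}\big(1+2^\ell\|x-x_\iota\|\big)^{-n-2s}.
$$
This follows from Fourier inversion near the support and from (F2) away from it. By (9), each coefficient of $c^\circ$ has modulus at most $C\sqrt b$. Summing over positions and over $\ell<l$ yields $\|M(D)c^\circ\|_\infty\le C\sqrt b\,r^{-s-n/2}$. Together with (13), this bounds $|\langle c^\circ,f\rangle_0|$ and proves (b).

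*Step 5: proof of (c).* Place a bump of height one and width $r$ at $x$ in component $j$. Its squared $\|\cdot\|_N$-norm is at most $C(r^{-2\nu}+r^n\rho^{-2s})\le Cb\rho^{-2\nu}$. Now use (8). ∎

### C. Localization of the Posterior

The next lemma is deterministic.

**Lemma 2.** *There is a constant $\varepsilon_0>0$ with the following property. Let $r=2^{-l}\le\min\{1,R\}$, and suppose that $\sigma_0,\dots,\sigma_m\le\varepsilon_0r^\nu$ on $B=B(x^*,R)$. For each $j$, there is $G\in\mathcal H$ such that*
$$
g_j(x^*)=\langle g,G\rangle_N+r^{-2s}\int_{B^c}g^TG\qquad(g\in\mathcal H), \tag{14}
$$
$$
\sum_Q\|\chi_QG\|_{N,r}\le C\sigma_j(x^*),\qquad
\|G\|_{L^2(B^c)}\le Cr^s(r/R)^d\sigma_j(x^*). \tag{15}
$$

*Proof.* Define $W(g,f)=\langle g,f\rangle_N+r^{-2s}\int_{B^c}g^T\bar f$. Applying (8) to each $\chi_Qg$ and then using (F1) gives
$$
\int_B\|g\|^2\le C\sum_Q\int_B\|\chi_Qg\|^2\le C\varepsilon_0^2r^{2s}\sum_Q\|\chi_Qg\|_N^2\le C\varepsilon_0^2r^{2s}\|g\|_{N,r}^2 .
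$$
For small $\varepsilon_0$, it follows that
$$
\tfrac12\|g\|_{N,r}^2\le W(g,g)\le\|g\|_{N,r}^2. \tag{16}
$$
Let $G$ represent the functional $g\mapsto g_j(x^*)$ in the inner product $W$. Then $G$ is real and satisfies (14). Since $W(g,g)\ge\|g\|_N^2$, we obtain $\|G\|_{N,r}\le\sqrt2\,\sigma_j(x^*)$.

Fix $\tau\in\mathbb R^n$ with $\|\tau\|\le1/r$, and put $\zeta(x)=e^{\mathrm i\tau^T(x-x^*)}$. For $p=0,\dots,d$, let $W_p(g,f)=W(\zeta^pg,\zeta^pf)$. Since $|\zeta|=1$, neither the data term nor the integral over $B^c$ depends on $p$. The only change is that $M_j(\xi)$ becomes $M_j(\xi+p\tau)$.

Let $\Delta$ be the forward difference in $p$. For $k\ge1$ and $p+k\le d\le2s$, (7) bounds the $k$th difference of this symbol by
$$
C\|\tau\|^k(\|\xi\|+1/r)^{2s-k}\le C(r\|\tau\|)^k(\|\xi\|+1/r)^{2s}.
$$
Consequently,
$$
|\Delta^kW_p(g,f)|\le C(r\|\tau\|)^k\|g\|_{N,r}\|f\|_{N,r}. \tag{17}
$$
By (16) and (F1), we also have $W_p(g,g)\ge\|g\|_{N,r}^2/C$.

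Since $\zeta(x^*)=1$, the value $W_p(g,\zeta^{-p}G)=g_j(x^*)$ is independent of $p$. Put $G_q=(\zeta^{-1}-1)^qG$. For $1\le q\le d$, take the $q$th difference at $p=0$. The discrete Leibniz rule gives
$$
W_q(g,G_q)=-\sum_{k=1}^q\binom qk\,\Delta^kW_{q-k}(g,G_{q-k}).
$$
Choose $g=G_q$ and apply (17). Induction on $q$ yields
$$
\|(\zeta^{-1}-1)^dG\|_{N,r}\le C(r\|\tau\|)^d\sigma_j(x^*). \tag{18}
$$

Let $Q$ have center $x_Q$ at distance $t\ge10\sqrt n\,r$ from $x^*$. Take $\tau=\pi(x_Q-x^*)/t^2$. Then $|\zeta^{-1}-1|\ge1$ on $Q^*$, so (F1) applies to the multiplier $\chi_Q(\zeta^{-1}-1)^{-d}$. By (18),
$$
\|\chi_QG\|_{N,r}\le C(r/t)^d\sigma_j(x^*).
$$
These bounds are summable because $d>n$. The at most $C$ remaining cubes are covered directly by (F1). This proves the first bound in (15).

For $x\notin B$, the average of $|\zeta^{-1}(x)-1|^{2d}$ over $\|\tau\|\le1/R$ is at least $1/C$. Indeed, this average is a continuous positive function of $\|x-x^*\|/R\ge1$ with a positive limit at infinity. Averaging the square of (18) over these $\tau$, and using $\|\cdot\|_{L^2}\le r^s\|\cdot\|_{N,r}$, proves the second bound. ∎

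### D. Proof of Theorem 1

Work on the event of Lemma 1. Let $x^*\in\mathcal X$ be resolved at level $\eta$, and put $R=\eta^\gamma$. Let $r$ be the smallest power of two with $\varepsilon_0r^\nu\ge\eta$. If $r>R$, then $\eta\ge1/C$ because $\gamma<1/\nu$. We call this the coarse case and reset $r=1$. In both cases, $r\asymp\eta^{1/\nu}$.

Let $\rho\le r$ be the largest power of two for which all $r$-cubes are admissible. By maximality,
$$
(r/\rho)^{2s}\le\max\Big\{1,\;4^sr^{2\nu}\max_QS_Q\Big\}\le C\kappa_N(\eta).
$$
It follows that
$$
b\le C\Big(\kappa_N(\eta)^\theta+\log\frac2{\eta\delta}\Big). \tag{19}
$$

Put $g=\mu-c^\rho$. By Lemma 1(c), $|c_j(x^*)-c_j^\rho(x^*)|\le C\sqrt b\,\sigma_j(x^*)$. It remains to prove the same bound for $|g_j(x^*)|$. In the coarse case, this follows from (8) and Lemma 1(a).

Otherwise, Lemma 2 applies, and
$$
g_j(x^*)=\sum_Q\langle g,\chi_QG\rangle_N+r^{-2s}\int_{B^c}g^TG .
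$$
By Lemma 1(b) and (15), the sum has modulus at most $C\sqrt b\,\sigma_j(x^*)$. Since $\|g\|_{L^2}\le C\|g\|_N$, Lemma 1(a) and (15) bound the last term by
$$
C\sqrt b\;r^{-\nu-n}(r/R)^d\,\sigma_j(x^*).
$$
Now $R\asymp r^{(\nu-1)/(2s)}$ and
$$
d-\nu-n>\nu-1\ge\frac{d(\nu-1)}{2s}.
$$
Hence $r^{-\nu-n}(r/R)^d\le C$, and (19) completes the proof. ∎

### E. Proof of Theorem 2

Assumption 3 gives $\sum_i(1+u_i^2)\le5N$. Let $\rho$ be the largest power of two with $\rho^{-2s}\ge5N$. Then
$$
\rho^{-n}\asymp N\rho^{2\nu}\asymp N^\theta .
$$
Each $\rho$-cube in $\mathcal X$ contains $N\rho^n\asymp N^{1-\theta}$ cells. Throughout, $N$ is sufficiently large.

*Part (i).* Put $a=\sqrt{E/N}$. Fix a $\rho$-cube $Q\subset\mathcal X$ and a polynomial pair $P=(P_0,P_1)$ of degree at most $s$ with $\sup_Q\|P\|=1$. Its gradient is bounded by $C/\rho$ on $Q$. Therefore $\|P\|\ge\frac12$ throughout at least $N\rho^n/C$ cells of $Q$. At an event in such a cell,
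$$
\max_\pm|P_0+(p_i\pm a)P_1|=|P_0+p_iP_1|+a|P_1|\ge a\max\{|P_0|,|P_1|\}\ge a/3 .
$$
Thus $|P[i]|\ge a/3$ with conditional probability at least $\frac12$. By the Azuma–Hoeffding inequality, $\sum_{x_i\in Q}P[i]^2\ge E\rho^n/C$ except with probability $\exp(-N^{1-\theta}/C)$.

The unit sphere of these polynomial pairs has an $a/C$-net with at most $N^C$ elements. A union bound over this net and over $Q$ shows that, with probability tending to one,
$$
E\rho^n\sup_Q\|P\|^2\le C\sum_{x_i\in Q}P[i]^2\qquad\text{for all }Q\text{ and }P. \tag{20}
$$

Given $g\in\mathcal H$, apply (20) to the polynomials from (F3). Since $E\le N$ and $N\rho^{2s}\le C$,
$$
E\int_{\mathcal X}\|g\|^2\le C\sum_ig[i]^2+CN\rho^n\sum_Q\sup_Q\|g-P_Q\|^2\le C\|g\|_N^2 .
$$
Next take a dyadic $r\asymp E^{-1/(2s)}$. By (F3) and the equivalence of norms on polynomials, every $x\in\mathcal X$ satisfies
$$
\|g(x)\|^2\le C\Big(r^{-n}\int_{\mathcal X}\|g\|^2+r^{2\nu}\|g\|_0^2\Big)\le CE^{\theta-1}\|g\|_N^2 .
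$$
By (8), $\sigma_j\le\eta_1:=CE^{(\theta-1)/2}$ on $\mathcal X$.

If $\eta_1^\gamma\le\frac14$, every point of $\mathcal X'$ is resolved at level $\eta=\eta_1$. Otherwise $E\le C$, and we take $\eta=1$. In both cases, counting cells gives
$$
\kappa_N(\eta)\le1+CN\eta^{2+n/\nu}\le CN/E .
$$
Theorem 1 with $\delta=1/N$ yields the stated multiplier, and (5) follows.

*Part (ii).* For any feedback and excitation in Assumption 3, apply Lemma 1(a) with $r=1$ and $\delta=1/N$. With probability at least $1-1/N$,
$$
\|\mu\|_0^2\le CN^\theta,\qquad \sum_i(c-\mu)[i]^2\le CN^\theta. \tag{21}
$$

We construct a feedback that correlates with $c_0$ on a scale too fine for $\mu_0$. Let $\rho'=\rho/A_1$ and $h=2^{-d}\rho'$, where the power of two $A_1$ is chosen below. For large $N$, $h$ is a multiple of the side of a cell.

In each $\rho'$-cube inside $\mathcal X'$, consider the cell centers $x$ in the first slab of width $h$ along the first coordinate direction $e$. Each defines a block $\mathcal B=\{x+khe:0\le k\le d\}$. The blocks are disjoint, each lies in its cube, and there are at least $N/C$ of them. Put
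$$
w_k=(-1)^k2^{-d}\binom dk,\qquad \Delta_{\mathcal B}g=\sum_{k=0}^dw_k\,g_0(x+khe).
$$
This difference annihilates polynomials of degree at most $s$. By (F3) and the Cauchy–Schwarz inequality,
$$
\sum_{\mathcal B}|\Delta_{\mathcal B}g|\le CN\rho'^{\,n}\sum_{Q\subset\mathcal X'}\sup_Q\|g-P_Q\|\le CN\rho'^{\,s}\|g\|_0. \tag{22}
$$

On the other hand, (7) gives
$$
\operatorname{Var}(\Delta_{\mathcal B}c)\asymp\int\frac{|1-e^{\mathrm ih\xi_1}|^{2d}}{M_0(\xi)}\,d\xi\ge\frac{h^{2\nu}}{C}.
$$
So $\sum_{\mathcal B}|\Delta_{\mathcal B}c|$ has mean at least $N\rho'^{\,\nu}/C$. By (22), it satisfies (F5) with $L=CN\rho'^{\,s}=o(N\rho'^{\,\nu})$. With probability tending to one, it is therefore at least half its mean.

Let $\bar p=A_2\sqrt{E/N}$, where $A_2\ge1$ is chosen below. The restriction $E\le N/A_2^2$ ensures $\bar p\le1$. Define
$$
p_i=\bar p\,w_k\operatorname{sgn}(\Delta_{\mathcal B}c)
$$
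if $x_i$ is the $k$th point of a block $\mathcal B$, and $p_i=0$ otherwise. By (21) and (22),
$$
\sum_ip_i(c_0-\mu_0)(x_i)\ge\bar pN\rho'^{\,\nu}\big(C^{-1}-CA_1^{-n/2}\big),
$$
where $C$ is independent of $A_1$ and $A_2$. Fix $A_1$ so large that the bracket is positive. The right-hand side is then at least $A_2\sqrt{EN^\theta}/C$.

Let $\chi$ be a fixed smooth, compactly supported function equal to one on $\mathcal X$, and put $f=(0,\chi)$. Then (8) reads
$$
\sigma_{\rm on}^2\langle\mu,f\rangle_0=\sum_iu_i\big((c-\mu)[i]+\omega_i\big).
$$
Substituting $u_i=p_i+v_i$ and rearranging gives
$$
\sum_ip_iu_i(\mu_1-c_1)(x_i)=\sum_ip_i(c_0-\mu_0)(x_i)+\sum_iv_i(c-\mu)[i]-\sigma_{\rm on}^2\langle\mu,f\rangle_0+\sum_iu_i\omega_i .
$$
By (21) and $E\ge1$, the second and third terms on the right have modulus at most $C\sqrt{EN^\theta}$, with $C$ independent of $A_2$. The last term is a martingale with variance at most $CA_2^2E$. For fixed $A_2$, it is $o(\sqrt{EN^\theta})$ in probability.

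Fix $A_2$ large. With probability tending to one, the right-hand side is then at least $\sqrt{EN^\theta}$. Since $\sum_i|p_iu_i|\le2A_2^2E$, and $p_i=0$ for $x_i\notin\mathcal X'$, we obtain (6).

For random-sign excitation, dividing (6) by the bound $\sigma_1^2\le CE^{\theta-1}$ from part (i) proves the last claim. ∎

### F. Proof of Theorem 3

We have $\sigma_0(x)=\sigma(x,0)$ and $\sigma_j(x)\le\sigma(x,e_j)+\sigma(x,0)$. Every sample is thus taken at a pair whose standard deviation is at least $\eta/2$.

Fix an $r$-cube $Q$, with $r$ as in (iii), that contains $N_Q$ samples. Discarding the data outside $Q$ can only increase a variance. For both the global and the local model, the chain rule for determinants therefore gives
$$
N_Q\log\Big(1+\frac{\eta^2}{4\sigma_{\rm on}^2}\Big)\le\log\det(I+\sigma_{\rm on}^{-2}K_Q).
$$
Put $\kappa_Q=1+\eta^2S_Q\le1+2\eta^2N_Q$. Apply (10) with the largest $\rho\le r$ for which $Q$ is admissible. This yields
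$$
\kappa_Q\le C\big(\kappa_Q^\theta+\log(2/\eta)\big).
$$
Since $\theta<1$, it follows that $\kappa_Q\le C\log(2/\eta)$. At most $Cr^{-n}$ cubes meet $\mathcal X$, and at most $C$ meet a ball of radius $\eta^{1/\nu}$. This proves (i) for both models. Part (ii) follows from Theorem 1.

For (iii), work on the event where (9) and (11) hold. Choose $\rho$ as in the proof of Theorem 1. By (i) and (19), $b\le C\log(2/(\eta\delta))$. The function $\tilde c=\sum_{I_Q}z_\iota^\rho\phi_\iota$ agrees with $c^\rho$ on $Q$ and satisfies $\|\tilde c\|_0^2\le Cb$.

Let $\mu^Q$ be the mean of the local model. The identity (12) for this model, with $\tilde c$ in place of $c^\rho$, together with (11), gives $\|\mu^Q-\tilde c\|_Q\le C\sqrt b$. Lemma 1(c) also holds for the local standard deviations, since they are at least the global ones. Applying (8) to the local model proves (2) on $Q\cap\mathcal X$. ∎

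### G. Proof of Proposition 1

Condition on $c_1\in(0,\bar c]$. In this proof, constants may depend on $k_p$ and $\bar c$, but not on $N$. The loop satisfies $\dot z=-(1+c_1k_p)z+c_0$. In steady state, $(z,\dot z)$ is therefore a stationary centered Gaussian process with exponentially decaying covariances. The sample vectors satisfy
$$
u=-k_pz+a\epsilon,\qquad y=z+\dot z+c_1a\epsilon+\omega .
$$

Let $K_0$ be the Gram matrix of the drift kernel, and put $A=(K_0+\sigma_{\rm on}^2I)^{-1}$. This matrix is deterministic, with eigenvalues in $[1/C,C]$. The posterior of the gain is given by
$$
\mu_1=\frac{u^TAy}{1+u^TAu},\qquad \sigma_1^2=\frac1{1+u^TAu}.
$$

The covariance matrices of the sample vectors have bounded norms. Hence each bilinear form with matrix $A$ in $z,\dot z,\epsilon,\omega$ has variance $O(N)$. The numbers $\lambda_z=\mathbb E[z^TAz]/N$ and $\lambda_\epsilon=\operatorname{tr}(A)/N$ lie in $[1/C,C]$.

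By stationarity, the cross-covariance matrix of $z$ and $\dot z$ is antisymmetric, so $\mathbb E[z^TA\dot z]=0$. The other mixed terms have mean zero by independence. Consequently, $\sigma_1^2\le C/N$ with probability tending to one, and
$$
\mu_1=\frac{a^2\lambda_\epsilon c_1-k_p\lambda_z}{a^2\lambda_\epsilon+k_p^2\lambda_z}+O_{\mathbb P}(N^{-1/2}).
$$
As $a\to0$, the fraction tends to $-1/k_p$, uniformly in $N$ and $c_1$. A sufficiently small $a_0$ gives the claim. ∎
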